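\documentclass[a4paper, 11pt, headings = small, abstract]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1 \rangle}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{\fontsize{16}{19}\selectfont On the maximal correlation coefficient for heavy-tailed GARCH and linear processes}
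\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that stationary GARCH$(p,q)$ processes are $\rho$-mixing and determine the exact exponential rate of their maximal correlation coefficients. The assumptions are positive parameters, a positive innovation density and a regularly varying marginal tail, of any index. In contrast, a causal linear process with sufficiently summable coefficients and a positive, continuous, regularly varying innovation density with balanced tails is $\rho$-mixing if and only if its coefficients are eventually geometric along some fixed lag. Otherwise all its $\rho$-mixing coefficients equal one. For GARCH processes, we deduce a finite-sample variance inequality for the sliding block maxima method that is uniform over all square-integrable statistics.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The GARCH$(p,q)$ process \citep{Eng82, Bol86} describes observations whose scale depends on their own past. Given independent and identically distributed (iid) innovations $(Z_t)_{t \in \Z}$, it is defined by
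\begin{align} \label{eq:garch}
X_t = \sigma_t Z_t, \qquad \sigma_t^2 = \omega + \sum_{i=1}^q \alpha_i X_{t-i}^2 + \sum_{j=1}^p \beta_j \sigma_{t-j}^2 .
\end{align}
Together with linear processes, it is one of the standard models for serially dependent extremes. For normal or Student innovations, for instance, the tail $\Prob(X_0^2 > u)$ of a stationary solution is regularly varying with some index $-\kappa<0$ \citep{Kes73, BasDavMik02}. If in addition $p=q=1$, then $\kappa$ solves $\E(\alpha_1 Z_0^2 + \beta_1)^\kappa = 1$ \citep{MikSta00}.

We ask how strongly the future of such a series can be correlated with its past. The maximal correlation coefficient of two random elements and the $\rho$-mixing coefficients of a stationary sequence are
\[
R(Y,Y') := \sup_{f,g} \Corr(f(Y), g(Y')), \qquad \rho(n) := R\big( (X_t)_{t \le 0}, (X_t)_{t \ge n} \big),
\]
where $f(Y)$ and $g(Y')$ range over variables with finite positive variance. The sequence is called $\rho$-mixing if $\rho(n) \to 0$. This property suits extreme value statistics, because it controls correlations between events however rare they are. For example, \cite{RobSegFer09} analyze their sliding blocks estimator under conditions on maximal correlation coefficients.

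For Gaussian sequences, $\rho$-mixing is equivalent to strong mixing \citep{KolRoz60}. GARCH and ARMA processes are geometrically $\beta$-mixing under mild conditions \citep{Mok88, CarChe02, BouFucSte11}, but for non-reversible Markov chains this does not imply $\rho$-mixing \citep{KonMey12}. We are not aware of an earlier proof of $\rho$-mixing for GARCH processes.

Our starting point is the formula of \cite{BucSta24} for the maximal correlation of the Marshall Olkin copula. In the max-autoregression $X_t = a X_{t-1} \vee Z_t$, with $a\in(0,1)$ and $\kappa$-Fr\'echet innovations, the pair $(X_0, X_n)$ has that copula with parameters $1$ and $a^{n\kappa}$. Their formula thus reads
\begin{align} \label{eq:mo}
R(X_0, X_n) = (a^n)^{\kappa/2}.
\end{align}
In words, one takes the factor by which a large value is multiplied in $n$ steps and raises it to half the tail index. Related formulas hold for stable vectors \citep{BryDemKag05, ChaChe24}, and \cite{ChaChe24} note that they give lower bounds in the domain of attraction. The matching upper bounds, however, use the exact stability of the distribution.

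The main result of this paper shows what becomes of \eqref{eq:mo} when there is no such structure. For a stationary GARCH$(1,1)$ process with positive parameters and standard normal innovations, it states that
\begin{align} \label{eq:rate11}
\lim_{n \to \infty} \rho(n)^{1/n} =
\begin{cases}
\E (\alpha_1 Z_0^2 + \beta_1)^{\kappa/2}, & \kappa \le 2, \\
\max\{ \E (\alpha_1 Z_0^2 + \beta_1)^{\kappa/2}, \ \alpha_1 + \beta_1 \}, & \kappa > 2,
\end{cases}
\end{align}
and that the limit is less than one. Section~\ref{sec:garch} proves the formula for all orders $(p,q)$, assuming positive parameters, a positive innovation density and a regularly varying marginal tail. The closest precedent for the two regimes in \eqref{eq:rate11} is the spectrum of the diffusion with inverse gamma margins, which is reversible and explicitly solvable \citep{Won64}. For affine random recursions, spectral gaps are known on weighted spaces of H\"older functions \citep{GuiLeP08}. The difficulty here is to reach all square-integrable functions, without reversibility and without a formula for the stationary law. To do so, we compare the transition laws from nearby starting points, an idea familiar from conductance bounds for sampling algorithms \citep{LovSim93}.

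Section~\ref{sec:linear} shows that heavy-tailed linear processes behave differently. For instance, a stationary AR(2) process with two positive characteristic roots and Student innovations has $\rho(n)=1$ for every $n$, whatever the degrees of freedom. An application in extreme value statistics is given in Section~\ref{sec:extremes}.

\section{The maximal correlation for GARCH processes}
\label{sec:garch}

Throughout, $|x|$ is the $\ell^1$-norm on $\R^d$, $\|\cdot\|$ is the associated operator norm, and $\br{x} = 1+|x|$. The letters $c, C$ denote positive constants that may change from line to line.

In \eqref{eq:garch}, let $q \ge 1$, $p \ge 0$ and $d = p \vee q$, and put $\alpha_i = 0$ for $i>q$ and $\beta_j = 0$ for $j>p$. Let $A_t$ be the $d \times d$ matrix with first row $(\alpha_i Z_t^2 + \beta_i)_{i=1}^d$, ones on the subdiagonal and zeros elsewhere. Define
\begin{align} \label{eq:k}
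\Pi_n = A_n \cdots A_1, \qquad k(u) = \lim_{n \to \infty} (\E \|\Pi_n\|^u)^{1/n} .
\end{align}
The limit exists by submultiplicativity whenever $\E\|A_1\|^u<\infty$. A solution of \eqref{eq:garch} is called non-anticipative if $\sigma_t$ is measurable with respect to $\F_{t-1}$, where $\F_t = \sigma(Z_i : i \le t)$.

\begin{theorem} \label{theo:garch}
Let $(X_t, \sigma_t)_t$ be a strictly stationary, non-anticipative solution of \eqref{eq:garch}, where $\omega, \alpha_1, \dots, \alpha_q, \beta_1, \dots, \beta_p$ are positive. Suppose that $Z_0$ has an almost everywhere positive density and that $\Prob(X_0^2 > u)$ is regularly varying with index $-\kappa<0$. Then
\[
\lim_{n \to \infty} \rho(n)^{1/n} = \lim_{n \to \infty} R(X_0, X_n)^{1/n} = \max\{ k(\kappa/2), \, k(1 \wedge \kappa/2) \} < 1 .
\]
\end{theorem}

For $d=1$ we have $k(u) = \E(\alpha_1 Z_0^2 + \beta_1)^u$, which gives \eqref{eq:rate11}. As an illustration, take ARCH(1) with standard normal innovations. For $\alpha_1=1$ the variance is infinite, $\kappa=1$, and the rate is $\sqrt{2/\pi}$. For $\alpha_1 = 15^{-1/3}$ we have $\kappa=3$, and the rate is $k(3/2) \approx 0.412$. This exceeds the rate $k(1) \approx 0.405$ of the autocorrelations of $X_t^2$.

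We derive Theorem~\ref{theo:garch} from a result on Markov chains. Let $K \subset \R^d$ be a closed convex cone, and let $(\xi_t)_t$ be a stationary Markov chain on $K$ with kernel $P$ and marginal law $\pi$. Write $U_\eps(x) = \{ y \in K : |y-x| \le \eps \br{x} \}$, and let $\|\cdot\|_\TV$ be the total mass of the variation of a signed measure. We use a tail condition and a smoothness condition.

\begin{itemize}
\item[(T)] There is a non-increasing function $T \colon [1,\infty) \to (0,\infty)$, regularly varying with index $-\kappa<0$, such that for all $u \ge 1$ and $\eps>0$,
\[
\pi\{ x : \br{x} \ge u \} \le T(u), \qquad \inf_{x \in K} \frac{\pi(U_\eps(x))}{T(\br{x})} > 0 .
\]
\item[(S)] For some $m \in \N$, as $\eps \downarrow 0$,
\[
\delta(\eps) := \sup_{x \in K} \ \sup_{y,y' \in U_\eps(x)} \| P^m(y, \cdot) - P^m(y', \cdot) \|_\TV \to 0 .
\]
\end{itemize}

\begin{theorem} \label{theo:markov}
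Suppose that \textup{(T)} and \textup{(S)} hold, and let $R_n = R(\xi_0, \xi_n)$.
\begin{itemize}
\item[\textup{(a)}] The limit $\varrho = \lim_{n} R_n^{1/n}$ exists, and $\varrho<1$.
\item[\textup{(b)}] Suppose in addition that $K \subset [0,\infty)^d$ contains a vector with positive coordinates, and that $P$ is the kernel of the recursion $\xi_t = A_t \xi_{t-1} + B_t$. Here $(A_t, B_t)_{t \ge 1}$ is any iid sequence independent of $\xi_0$ such that $A_t$ has non-negative entries, $A_t K \subset K$ and $B_t \in K$. Then the function $k$ defined by \eqref{eq:k} is finite on $(0,\kappa)$, and
\[
\varrho = \max\{ k(\kappa/2), \, k(1 \wedge \kappa/2) \}.
\]
\end{itemize}
\end{theorem}

The proof uses three lemmas, for which we fix some notation. By the Cauchy--Schwarz inequality,
\begin{align} \label{eq:opnorm}
R_n^2 = \sup \{ \Var_\pi(P^n f) : \Var_\pi(f) \le 1 \},
\end{align}
and hence $R_{n+n'} \le R_n R_{n'}$; see also \cite{Yu08}. Potter's bounds \citep[Theorem 1.5.6]{BinGolTeu87} state that, for each $\theta>0$, there is a constant $C$ with
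\begin{align} \label{eq:potter}
T(u) \le C \, T(w) \max\{ (w/u)^{\kappa + 2\theta}, (w/u)^{\kappa - 2\theta} \} \qquad (u,w \ge 1).
\end{align}
For $j \ge 0$, let $T_j = T(2^j)$ and $S_j = \{ x \in K : 2^j \le \br{x} < 2^{j+1} \}$. For a locally Lipschitz function $\phi$ on $K$, let $|\nabla \phi|(x) = \limsup_{y \to x} |\phi(y) - \phi(x)| / |y-x|$ and
\[
b_j = \sup_{x \in S_j} \br{x} |\nabla \phi|(x), \qquad G_j = b_0 + \dots + b_j, \qquad \|\phi\|_*^2 = \sum_{j \ge 0} T_j b_j^2 .
\]
The first lemma is a form of Hardy's inequality.

\begin{lemma} \label{lem:hardy}
Under \textup{(T)}, we have $|\phi(x) - \phi(0)| \le G_j$ for $x \in S_j$, and
\[
\Var_\pi(\phi) \le \sum_{j \ge 0} T_j G_j^2 \le C \|\phi\|_*^2 .
\]
\end{lemma}

\begin{proof}
Integrate along the segment from $0$ to $x$. The part inside $S_l$ contributes at most $b_l \log 2$, which proves the first claim. The variance bound follows since $\pi(S_j) \le T_j$. Finally, \eqref{eq:potter} with $\theta = \kappa/4$ yields
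$T_j^{1/2} G_j \le C \sum_{l \le j} 2^{-(j-l)\kappa/4} \, T_l^{1/2} b_l$,
and we conclude by Young's convolution inequality.
\end{proof}

The second lemma is the key step. It says that $P^m$ maps every square-integrable function to a regular one, up to an error that is uniformly small.

\begin{lemma} \label{lem:smooth}
Suppose that \textup{(T)} and \textup{(S)} hold, and let $\eps \in (0,1/2]$ satisfy $\delta(\eps) \le 1$. For $f \in L^2(\pi)$, put $D(f) = \Var_\pi(f) - \Var_\pi(P^m f)$. Then there is a locally Lipschitz function $\phi$ on $K$ with
\[
\| P^m f - \phi \|_{L^2(\pi)}^2 \le C_d \, \delta(\eps) D(f), \qquad \|\phi\|_*^2 \le C_\eps D(f).
\]
Here $C_d$ depends only on $d$, and $C_\eps$ does not depend on $f$.
\end{lemma}

\begin{proof}
Write $\delta = \delta(\eps)$, $g = P^m f$ and $v = P^m (f^2) - g^2$. These functions are defined on the set $K'$ where $P^m(f^2)<\infty$. We have $\pi(K')=1$ and $\int v \diff \pi = D(f)$.

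Let $y, y' \in U_\eps(x) \cap K'$, let $\mu = P^m(y,\cdot)$ and $\mu' = P^m(y',\cdot)$, and put $\bar g = \{g(y)+g(y')\}/2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\{g(y) - g(y')\}^2 = \Big\{ \int (f - \bar g) \diff (\mu - \mu') \Big\}^2
&\le \delta \int (f - \bar g)^2 \diff (\mu + \mu') \\
&= \delta \big[ v(y) + v(y') + \tfrac12 \{g(y) - g(y')\}^2 \big].
\end{align*}
Since $\delta \le 1$, this implies $\{g(y) - g(y')\}^2 \le 2\delta \{ v(y) + v(y') \}$.

Define a Markov kernel $Q$ on $K$ by
\[
\chi(x,y) = \Big( 1 - \frac{|y-x|}{\eps \br{x}} \Big)_+, \qquad w(x) = \int \chi(x,y) \, \pi(\mathrm{d}y), \qquad Q(x, \mathrm{d}y) = \frac{\chi(x,y)}{w(x)} \, \pi(\mathrm{d}y).
\]
Note that $w(x) \ge \pi(U_{\eps/2}(x))/2 > 0$. We take $\phi = Qg$. By Jensen's inequality,
\begin{align} \label{eq:local}
\{ g(y) - \phi(x) \}^2 \le 2 \delta \{ v(y) + Qv(x) \} \qquad (x \in K, \ y \in U_\eps(x) \cap K').
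\end{align}

For the first assertion, we use a covering argument from nonparametric regression \citep{DevWag80}. If $y \in U_\eps(x)$, then $\br{x}/2 \le \br{y} \le 3\br{x}/2$. For fixed $y$, the set $\{ x \in K : y \in U_\eps(x) \}$ therefore lies within distance $2 \eps \br{y}$ of $y$. It can be partitioned into at most $N_d$ Borel sets of diameter at most $\eps \br{y}/3$, with $N_d$ depending only on $d$. Each such set $V$ is contained in $U_{\eps/2}(x)$ for all $x \in V$, so that $w \ge \pi(V)/2$ on $V$. It follows that $\int \chi(x,y) w(x)^{-1} \pi(\mathrm{d}x) \le 2N_d$, and hence $\int Qv \diff \pi \le 2 N_d D(f)$. Integrating \eqref{eq:local} with $y=x$ proves the first assertion with $C_d = 2 + 4N_d$.

For the second assertion, observe that $\chi(\cdot, y)$ is Lipschitz uniformly in $y$, with
\[
|\nabla \chi(\cdot,y)|(x) \le \frac{2}{\eps \br{x}} \, \mathbf 1\{ y \in U_\eps(x) \}.
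\]
In particular, $\phi$ is locally Lipschitz. Moreover,
\[
\phi(x') - \phi(x) = \frac{1}{w(x')} \int \{ \chi(x',y) - \chi(x,y) \} \{ g(y) - \phi(x) \} \, \pi(\mathrm{d}y),
\]
so the reverse Fatou lemma gives
\[
\br{x} |\nabla \phi|(x) \le \frac{2}{\eps \, w(x)} \int_{U_\eps(x)} |g - \phi(x)| \diff \pi .
\]
Let $x \in S_j$. By (T) and \eqref{eq:potter}, both $w(x)$ and $\pi(U_\eps(x))$ lie between two positive multiples of $T_j$, with constants depending on $\eps$ but not on $x$ or $j$. Further, $U_\eps(x) \subset S_{j-1} \cup S_j \cup S_{j+1}$, where $S_{-1} = \emptyset$. The Cauchy--Schwarz inequality and \eqref{eq:local} now yield
\[
T_j b_j^2 \le C_\eps \int_{S_{j-1} \cup S_j \cup S_{j+1}} v \diff \pi ,
\]
and it remains to sum over $j$.
\end{proof}

The third lemma provides the counterpart of \eqref{eq:mo}. As in \cite{BucSta24}, the lower bound comes from test functions that concentrate on ever larger values. Suppose that $K \subset [0,\infty)^d$ contains a vector $e$ with positive coordinates and $|e|=1$. Fix $c_0>0$ and $\eps_0 \in (0, 1/8]$ so small that
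\[
U_{\eps_0}(ue) \subset K_+ := \{ x \in K : |x| \ge 1, \ \min\nolimits_i x_i \ge c_0 |x| \} \qquad (u \ge 2).
\]
For $x \in K_+$ and any matrix $A$ with non-negative entries, we have $|Ax| \ge c_0 \|A\| \, |x|$.

\begin{lemma} \label{lem:lower}
Suppose that \textup{(T)} holds for such a cone $K$. Let $Y, Y'$ be non-negative random variables with $\Prob(Y \ge u) \vee \Prob(Y' \ge u) \le T(u)$ for $u \ge 1$. Suppose that, on the event $\{\xi_0 \in K_+\}$,
\[
\lambda |\xi_0| \le Y \le \Lambda |\xi_0|, \qquad \lambda' |\xi_0| \le Y' \le \Lambda |\xi_0|,
\]
where $(\lambda, \lambda', \Lambda)$ is a random vector in $[0,\infty)^3$ independent of $\xi_0$. Then $R(Y,Y') \ge c \, \E (\lambda \lambda')^{\kappa/2}$, where $c>0$ depends only on $\pi$, $T$ and $\eps_0$.
\end{lemma}

\begin{proof}
For $J, N \in \N$ and $L \ge 2^{N+1}$, let
\[
f(y) = y^{\kappa/2} \, \mathbf 1\{ 2^{-N-1} L \le y < 2^{J+N+1} L \}, \qquad E_N = \{ \lambda \wedge \lambda' \ge 2^{-N}, \ \Lambda \le 2^N \}.
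\]
On $U_{\eps_0}(2^j L e)$, the ratio $|x|/(2^j L)$ lies in $[3/4, 5/4]$, so these sets are disjoint for $0 \le j < J$. If $\xi_0$ falls into the $j$th one and $E_N$ occurs, then $f(Y) f(Y') \ge (\lambda \lambda')^{\kappa/2} (3 \cdot 2^{j-2} L)^\kappa$. By (T), independence and regular variation,
\[
\liminf_{L \to \infty} \frac{\E f(Y) f(Y')}{L^\kappa T(L)} \ge c J \, \E [ (\lambda \lambda')^{\kappa/2} \mathbf 1_{E_N} ] .
\]
Splitting the support of $f$ into dyadic intervals gives
\[
\limsup_{L \to \infty} \frac{\E f(Y)^2}{L^\kappa T(L)} \le 2^\kappa (J + 2N + 2).
\]
Also, $\{\E f(Y)\}^2 \le \Prob(f(Y) \ne 0) \, \E f(Y)^2 = o(L^\kappa T(L))$. The same two bounds hold for $Y'$. The claim follows by letting first $L$, then $J$ and finally $N$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:markov}]
(a) Fix $\eps$ as in Lemma~\ref{lem:smooth}. Together with Lemma~\ref{lem:hardy}, that lemma gives $\Var_\pi(P^m f) \le C D(f)$ for all $f \in L^2(\pi)$. By the definition of $D(f)$ and \eqref{eq:opnorm}, this means $R_m^2 \le C/(1+C) < 1$. Submultiplicativity implies the claim.

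(b) Let $s = \kappa/2$ and write
\[
\xi_n = \Pi_n \xi_0 + \eta_n, \qquad \eta_n = \sum_{i=1}^n A_n \cdots A_{i+1} B_i \in K .
\]
By (T), $\E |\xi_1|^u < \infty$ for $0<u<\kappa$. We have $|B_1| \le |\xi_1|$, and $c_0 \|A_1\| \le |\xi_1|$ on the event $\{\xi_0 \in K_+\}$, which has positive probability and is independent of $A_1$. Hence $\|A_1\|$ and $|B_1|$ have finite moments of all orders below $\kappa$. Thus $k$ is finite on $(0,\kappa)$. As a limit of log-convex functions, it is convex and therefore continuous there.

We begin with the lower bound. Apply Lemma~\ref{lem:lower} to $Y = |\xi_0|$ and $Y' = |\xi_n|$, with $\lambda = 1$, $\lambda' = c_0 \|\Pi_n\|$ and $\Lambda = 1 + \|\Pi_n\| + |\eta_n|$. This gives $R_n \ge c \, \E \|\Pi_n\|^s$, so $\varrho \ge k(s)$. If $s>1$, let $\bar A = \E A_1$. As all entries are non-negative, $\|\bar A^n\| \le \E \|\Pi_n\| \le d \|\bar A^n\|$, so $k(1)$ is the spectral radius of $\bar A$. By the Perron--Frobenius theorem, it is an eigenvalue with a non-negative left eigenvector $z \ne 0$. The function $f(x) = z \cdot x$ has finite positive variance, and $P^n f - k(1)^n f$ is constant. Hence $\varrho \ge k(1)$.

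For the upper bound, define $\Delta_n^2 = \sup\{ \Var_\pi(P^n \phi) : \|\phi\|_* \le 1 \}$. Decomposing $P^{n+m} f = P^n \phi + P^n (P^m f - \phi)$ as in Lemma~\ref{lem:smooth}, we obtain
\[
R_{n+m} \le C_\eps^{1/2} \Delta_n + \{ C_d \, \delta(\eps) \}^{1/2} R_n .
\]
Therefore $R_n \gamma^{-n}$ is bounded whenever $\gamma$ exceeds both $\limsup_n \Delta_n^{1/n}$ and $\{C_d \, \delta(\eps)\}^{1/(2m)}$. Letting $\eps \downarrow 0$ shows that
\begin{align} \label{eq:reduction}
\varrho \le \limsup_{n \to \infty} \Delta_n^{1/n}.
\end{align}

It remains to estimate $\Delta_n$. Let $\|\phi\|_* \le 1$ and, without loss of generality, $\phi(0)=0$. Fix $\theta \in (0,s)$ and put
\[
\tau = 1 \wedge (s - \theta), \qquad \tau' = s + \theta - \tau > 0 .
\]
By Lemma~\ref{lem:hardy} and \eqref{eq:potter}, $b_j \le G_j \le C T_j^{-1/2} \le C 2^{j(s+\theta)}$. Hence $|\phi(x)|$ and $\br{x} |\nabla \phi|(x)$ are at most $C \br{x}^{s+\theta}$. Let $G$ be the non-decreasing function that vanishes on $[0,1)$ and equals $G_j$ on $[2^j, 2^{j+1})$. We claim that
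\begin{align} \label{eq:increment}
|\phi(y+h) - \phi(y)| \le C |h|^\tau \br{y}^{\tau'} + G(2|h|) \qquad (y, h \in K).
\end{align}
If $|h| \le \br{y}$, then $\br{\cdot}$ stays between $\br{y}$ and $2\br{y}$ on the segment from $y$ to $y+h$. The left-hand side is then at most $C (|h|/\br{y}) \br{y}^{s+\theta}$, and we use $\tau \le 1$. If $|h| > \br{y}$, then $|\phi(y)| \le C |h|^\tau \br{y}^{\tau'}$ and $|\phi(y+h)| \le G(\br{y+h}) \le G(2|h|)$. This proves \eqref{eq:increment}.

For every $\lambda>0$, (T), \eqref{eq:potter} and Lemma~\ref{lem:hardy} give
\[
\int G(2 \lambda |x|)^2 \, \pi(\mathrm{d}x) \le \sum_{j \ge 0} G_j^2 \, T\big( 1 \vee (2^{j-1}/\lambda) \big) \le C ( \lambda^{s+\theta} + \lambda^{s-\theta} )^2 .
\]
Furthermore, $\int |x|^{2\tau} \pi(\mathrm{d}x) < \infty$ since $2\tau<\kappa$. Now recall that $P^n \phi(x) = \E \phi(\eta_n + \Pi_n x)$. We apply \eqref{eq:increment} with $y = \eta_n$ and $h = \Pi_n x$, and bound the $L^2(\pi)$-norm of $P^n \phi - \E \phi(\eta_n)$ by Minkowski's integral inequality. The result is
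\begin{align} \label{eq:delta}
\Delta_n \le C \big\{ \E [ \|\Pi_n\|^\tau \br{\eta_n}^{\tau'} ] + \E \|\Pi_n\|^{s+\theta} + \E \|\Pi_n\|^{s-\theta} \big\}.
\end{align}
For the first term, we use $\|\Pi_n\| \le \|A_n \cdots A_{i+1}\| \, \|A_i\| \, \|\Pi_{i-1}\|$ and
\[
\br{\eta_n}^{\tau'} \le (n+1)^{\tau'} \Big( 1 + \sum_{i=1}^n \|A_n \cdots A_{i+1}\|^{\tau'} |B_i|^{\tau'} \Big).
\]
By independence, that term is at most
\[
(n+1)^{\tau'} \Big\{ \E \|\Pi_n\|^\tau + \E [ \|A_1\|^\tau |B_1|^{\tau'} ] \sum_{i=1}^n \E \|\Pi_{n-i}\|^{s+\theta} \, \E \|\Pi_{i-1}\|^\tau \Big\}.
\]
The mixed moment is finite by H\"older's inequality, since $\tau + \tau' = s+\theta < \kappa$. Combining this with \eqref{eq:reduction} and \eqref{eq:delta}, we arrive at
\[
\varrho \le \max\{ k(\tau), k(s+\theta), k(s-\theta) \}.
\]
As $\theta \downarrow 0$, the right-hand side converges to $\max\{ k(1 \wedge s), k(s) \}$.
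\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:garch}]
We first construct a Markov chain whose support is a cone. The essential infimum $\underline \sigma^2$ of $\sigma_0^2$ satisfies $\underline \sigma^2 \ge \omega + \underline \sigma^2 \sum_j \beta_j$, so $\sum_j \beta_j < 1$. Let $M$ be the matrix obtained from $A_t$ by setting $Z_t = 0$; its spectral radius is then less than one. Let $e_1$ be the first unit vector, and let $K$ be the closed convex cone generated by $M^j e_1$, $j \ge 0$. It contains $\sum_{j<d} M^j e_1$, which has positive coordinates. Since $X_0$ has a finite moment of some positive order, we may define
\[
\xi_t = \sum_{j \ge 0} X_{t-j}^2 M^j e_1 = M \xi_{t-1} + X_t^2 e_1 \in K .
\]
Then $\xi_t = (W_t, \dots, W_{t-d+1})$, where $W_t = X_t^2 + \sum_j \beta_j W_{t-j}$.

Put $\omega' = \omega/(1 - \sum_j \beta_j)$ and $\varsigma(x) = \omega' + \alpha \cdot x$. The difference $u_t = \sigma_t^2 - \varsigma(\xi_{t-1})$ solves $u_t = \sum_j \beta_j u_{t-j}$. It thus tends to zero and, being stationary, vanishes. Hence
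\begin{align} \label{eq:sre}
X_t^2 = Z_t^2 \, \varsigma(\xi_{t-1}), \qquad \xi_t = A_t \xi_{t-1} + \omega' Z_t^2 e_1 .
\end{align}
Since $A_t x = Mx + Z_t^2 (\alpha \cdot x) e_1$, this recursion has the form required in Theorem~\ref{theo:markov}(b). Moreover,
\begin{align} \label{eq:comparable}
\alpha \cdot x \ge c |x| \quad \text{and} \quad c \br{x} \le \varsigma(x) \le C \br{x} \qquad (x \in K).
\end{align}
For $p \le q$, this is because all of $\alpha_1, \dots, \alpha_d$ are positive. For $p>q$, the inequalities $x_i \ge \beta_1 x_{i+1} \ge 0$ hold for $e_1$ and are preserved by $M$. They therefore hold on $K$, and \eqref{eq:comparable} follows from $\alpha_1, \beta_1 > 0$.

Next, we check (S) with $m=d$. Let $\Omega(u)$ be the supremum, over $|a|, |b| \le u$, of the total variation distance between the laws of $Z_0^2$ and $a + (1+b) Z_0^2$. As $Z_0^2$ has a density, $\Omega(u) \to 0$ for $u \downarrow 0$. Let $y, y' \in U_\eps(x)$ with $\eps \le 1/2$, so that $|y-y'| \le C \eps \, \varsigma(y)$ by \eqref{eq:comparable}. We must compare the laws of $(W_1, \dots, W_d)$ under the starting values $y$ and $y'$.

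Given the same values of $W_1, \dots, W_{t-1}$, the two states at time $t-1$ differ by at most $|y-y'|$. Since $W_t = \beta \cdot \xi_{t-1} + \varsigma(\xi_{t-1}) Z_t^2$, the two conditional laws of $W_t$ are at distance at most $\Omega(C |y-y'| / \varsigma(\xi_{t-1}))$, where $\xi_{t-1}$ refers to the chain started at $y$. Also, $\varsigma(\xi_t) \ge \alpha_1 Z_t^2 \varsigma(\xi_{t-1})$. Replacing one conditional law at a time, we get
\[
\delta(\eps) \le \sum_{t=1}^d \E \, \Omega \Big( C \eps \prod_{i=1}^{t-1} (\alpha_1 Z_i^2)^{-1} \Big),
\]
which tends to zero by dominated convergence.

To check (T), let $\bar F(u) = \Prob(X_0^2 > u)$. By \eqref{eq:sre}, \eqref{eq:comparable} and regular variation,
\[
\bar F(u) \le \pi\{ \br{x} \ge u \} \le \bar F(cu) / \Prob(Z_0^2 > 1) \le C \bar F(u) =: T(u) \qquad (u \ge 1).
\]
In view of \eqref{eq:potter}, there is thus a constant $\Gamma>1$ with $\pi\{ u \le \br{y} \le \Gamma u \} \ge c \, T(u)$ for all $u \ge 1$. By stationarity, it suffices to find, for each $\eps>0$, an integer $N$ such that $P^N(y, U_\eps(x))$ is bounded away from zero over all $x,y \in K$ with $u := \br{x} \le \br{y} \le \Gamma u$.

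The point $x/u$ lies in the compact set $\{z \in K : |z| \le 1\}$. Hence there are $N$ and $L$, not depending on $x$, such that $x/u$ is within $\eps/3$ of $\sum_{j<N} z_j M^j e_1$ for some $z_j \in [0,L]$. Enlarge $N$ so that $\Gamma \|M^N\| \le \eps/3$, and choose $\zeta>0$ with $2 \zeta \sum_{j \ge 0} |M^j e_1| \le \eps/3$. The chain started at $y$ then satisfies $\xi_N \in U_\eps(x)$ on the event
\[
\bigcap_{t=1}^N \big\{ X_t^2 / u \in [z_{N-t} + \zeta, \, z_{N-t} + 2\zeta] \big\}.
\]
Suppose that the first $t-1$ of these conditions are met. Then $\varsigma(\xi_{t-1})/u$ lies in a fixed compact subset of $(0,\infty)$: the lower bound comes from \eqref{eq:comparable} if $t=1$, and from $\varsigma(\xi_{t-1}) \ge \alpha_1 \zeta u$ if $t>1$. The $t$th condition therefore asks $Z_t^2$ to fall into a subinterval of a fixed compact subset of $(0,\infty)$, of length bounded away from zero. Since the density of $Z_0$ is almost everywhere positive, the conditional probability of this is bounded away from zero. This proves (T).

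Theorem~\ref{theo:markov} now shows that $R_n^{1/n}$ converges to the asserted limit, and that this limit is less than one. Let $H$ be a centered, square-integrable function of $\xi_{n-1}$ and $(Z_t)_{t \ge n}$, where $n \ge 1$. Then $\E[H \mid \F_{n-1}]$ is a function of $\xi_{n-1}$, so \eqref{eq:opnorm} gives
\begin{align} \label{eq:contraction}
\| \E[H \mid \F_0] \|_2 \le R_{n-1} \|H\|_2 .
\end{align}
This applies to all functions of $(X_t)_{t \ge n}$, whence $R(X_0, X_n) \le \rho(n) \le R_{n-1}$.

It remains to bound $R(X_0, X_n)$ from below. By \eqref{eq:sre} and \eqref{eq:comparable}, Lemma~\ref{lem:lower} applies to $Y = X_1^2$ and $Y' = X_{n+1}^2$, with
\[
\lambda = c Z_1^2, \qquad \lambda' = c Z_{n+1}^2 \|\Pi_n\|, \qquad \Lambda = C (Z_1^2 + Z_{n+1}^2)(1 + \|\Pi_n\| + |\eta_n|).
\]
As $\|\Pi_n\|$ is non-decreasing in $Z_1^2$, Chebyshev's association inequality yields
\[
R(X_0, X_n) \ge c \, (\E |Z_0|^\kappa)^2 \, \E \|\Pi_n\|^{\kappa/2}.
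\]
This settles the case $\kappa \le 2$.

If $\kappa>2$, then $\nu_t = X_t^2 - \E[X_t^2 \mid \F_{t-1}]$ is an uncorrelated sequence with finite positive variance, and $\xi_t - \bar A \xi_{t-1} - \nu_t e_1$ is constant. The spectral radius $k(1)$ of $\bar A$ is less than one, so
\[
X_t^2 - \E X_0^2 = \nu_t + \E Z_0^2 \sum_{j \ge 1} (\alpha \cdot \bar A^{j-1} e_1) \, \nu_{t-j}.
\]
All coefficients in this series are non-negative. Moreover, $\bar A K \subset K$, and $\bar A^{d-1} e_1$ has positive coordinates. Using \eqref{eq:comparable}, we obtain for $n \ge d$ that
\[
\Cov(X_0^2, X_n^2) \ge c \, |\bar A^{n-1} e_1| \ge c \, \|\bar A^{n-d}\| \ge c \, k(1)^{n-d}.
\]
Hence $\liminf_n R(X_0,X_n)^{1/n} \ge k(1)$ as well.
\end{proof}

\section{The maximal correlation for linear processes}
\label{sec:linear}

In a GARCH process, each new innovation multiplies a large value by a random factor, which blurs its origin. In a linear process, a large shock leaves an almost deterministic trace. The shape of this trace reveals the time and the size of the shock, however long ago it occurred, unless the shape repeats itself.

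Let $(Z_t)_t$ be iid with a continuous, strictly positive density $f_Z$. Suppose that $f_Z$ is regularly varying at $+\infty$ with index $-1-\kappa$ for some $\kappa>0$, and that $f_Z(-x)/f_Z(x)$ has a limit in $(0,\infty)$ as $x \to \infty$. Student and non-Gaussian symmetric stable laws are examples. Consider
\begin{align} \label{eq:linear}
X_t = \sum_{j \ge 0} \psi_j Z_{t-j}, \qquad \psi_0 = 1, \qquad \sum_{j \ge 0} |\psi_j|^b < \infty \ \text{ for some } 0 < b < \kappa \wedge 1 .
\end{align}

\begin{theorem} \label{theo:linear}
Under these assumptions, $\rho(n) \to 0$ exponentially fast if there are $\ell \in \N$ and $a \in (-1,1)$ such that
\begin{align} \label{eq:geometric}
\psi_{j+\ell} = a \psi_j \qquad \text{for all sufficiently large } j .
\end{align}
Otherwise, $\rho(n) = R(X_0, (X_t)_{t \ge n}) = 1$ for every $n \in \N$.
\end{theorem}

For an ARMA process without common roots, \eqref{eq:geometric} means that the autoregressive polynomial divides $1 - a z^\ell$. The proof needs the following known result. Let $\nu$ denote the limit measure of $\Prob(Z_0/u \in \cdot)/\Prob(|Z_0|>u)$, so that $\nu\{|z|>x\} = x^{-\kappa}$.

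\begin{lemma}[\citealp{DavRes85, HulSam08}] \label{lem:series}
Let $v_j \in \R^N$ satisfy $\sum_{j \in \Z} |v_j|^b < \infty$. For $u>0$, define
\[
\mu_u = \frac{\Prob( u^{-1} \sum_j v_j Z_{-j} \in \cdot \,)}{\Prob(|Z_0|>u)}, \qquad \mu = \sum_j \nu\{ z : z v_j \in \cdot \, \}.
\]
Then, as $u \to \infty$, we have $\liminf \mu_u(O) \ge \mu(O)$ for open sets $O$ and $\limsup \mu_u(F) \le \mu(F)$ for closed sets $F$, provided that they are bounded away from the origin.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theo:linear}]
Suppose first that \eqref{eq:geometric} fails for all $\ell$ and $a$. In particular, infinitely many $\psi_j$ are non-zero. Put $\psi_j = 0$ for $j<0$, fix $n$, and let $\mathcal J$ be a finite non-empty set of indices with $\psi_j \ne 0$. For $j \in \mathcal J$, choose $i_j \ge n$ with $\psi_{i_j+j} \ne 0$. Take $N \ge \max_{j \in \mathcal J} i_j$, and write
\[
V = (X_n, \dots, X_N) = \sum_{l \in \Z} v_l Z_{-l}, \qquad v_l = (\psi_{n+l}, \dots, \psi_{N+l}).
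\]
The set $F = \{ z v_j : j \in \mathcal J, \ |z \psi_j| \ge 1 \}$ is closed and bounded away from the origin. The limit measure $\mu$ of $V$ satisfies
\begin{align} \label{eq:mass}
\mu(F) \le \sum_{j \in \mathcal J} |\psi_j|^\kappa \sum_{l \,:\, v_l \in \R v_j} \Big| \frac{\psi_{i_j+l}}{\psi_{i_j+j}} \Big|^\kappa .
\end{align}
Fix $l \ne j$. If $v_l \in \R v_j$ held for all $N$, there would be a number $z$ with $\psi_{i+l} = z \psi_{i+j}$ for all $i \ge n$. Since $\psi_i \to 0$, this would imply \eqref{eq:geometric}. So each $l \ne j$ eventually drops out of the inner sum. By dominated convergence, the right-hand side of \eqref{eq:mass} tends to $\sum_{j \in \mathcal J} |\psi_j|^\kappa$ as $N \to \infty$.

Let $O$ be the open $\eps$-neighborhood of $F$, for small $\eps>0$. We compare the events $\{|X_0|>u\}$ and $\{V/u \in O\}$, whose probabilities tend to zero. Divide all probabilities by $\Prob(|Z_0|>u)$ and let $u \to \infty$. By Lemma~\ref{lem:series}, the first event has limit $\sum_j |\psi_j|^\kappa$, the second has upper limit at most $\mu(\bar O)$, and their intersection has lower limit at least $\sum_{j \in \mathcal J} |\psi_j|^\kappa$. Since $\mu(\bar O) \to \mu(F)$ for $\eps \downarrow 0$, the correlation of the two indicators shows that
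\[
R(X_0, V) \ge \frac{\sum_{j \in \mathcal J} |\psi_j|^\kappa}{\{ \mu(F) \sum_{j} |\psi_j|^\kappa \}^{1/2}} .
\]
Letting $N \to \infty$ and then enlarging $\mathcal J$, we get $R(X_0, (X_t)_{t \ge n}) = 1$.

Now suppose that \eqref{eq:geometric} holds. Then $X_t$ is a finite moving average of the stationary solution of $Y_t = a Y_{t-\ell} + Z_t$, which consists of $\ell$ independent Markov chains. The maximal correlation of a collection of independent pairs is the largest of the individual ones \citep{CsaFis63}. By submultiplicativity, it is therefore enough to prove $R(Y_0, Y_\ell)<1$, and we may assume $a \ne 0$.

We claim that the density $f_Y$ of $Y_0 = \sum_{j \ge 0} a^j Z_{-j\ell}$ satisfies $f_Y \le C f_Z$. On $[-1,1]$, this follows from $f_Y \le \sup f_Z$. Choose $\gamma \in (|a|,1)$ with $|a|^{\kappa/2} < \gamma^{1+\kappa/2}$. There is always an index $j$ with $|a^j Z_{-j\ell}| \ge (1-\gamma) \gamma^j |Y_0|$. Conditioning on the other summands and using Potter's bounds for $f_Z$, we obtain for almost all $|y| \ge 1$ that
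\begin{align*}
f_Y(y) &\le \sum_{j \ge 0} |a|^{-j} \sup\big\{ f_Z(z) : |z| \ge (1-\gamma) (\gamma/|a|)^j |y| \big\} \\
&\le C f_Z(y) \sum_{j \ge 0} |a|^{-j} (|a|/\gamma)^{j(1+\kappa/2)} .
\end{align*}
The series converges, which proves the claim.

Since also $f_Z(x - ay) \ge c f_Z(x)$ for all $x \in \R$ and $|y| \le 1$, the conditional density of $Y_\ell$ given $Y_0 = y$ is at least $c f_Y$ for $|y| \le 1$. As a variance is the minimal mean squared distance to a constant, it follows that
\[
\E \Var( f(Y_\ell) \mid Y_0 ) \ge c \, \Prob(|Y_0| \le 1) \Var f(Y_\ell)
\]
for all square-integrable $f$. Hence $R(Y_0, Y_\ell)^2 \le 1 - c \, \Prob(|Y_0| \le 1) < 1$.
\end{proof}

\section{An application in extreme value statistics}
\label{sec:extremes}

For a block length $r \in \N$ and a measurable function $h \colon \R^r \to \R$, consider the sliding blocks mean
\[
\bar H_n = \frac1n \sum_{t=1}^n H_t, \qquad H_t = h(X_{t+1}, \dots, X_{t+r}).
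\]
If $h$ is a fixed function of the standardized block maximum, the variance inequality in \cite{BucSta24} states that the limit of $(n/r) \Var(\bar H_n)$ is at most that of $\Var(H_0)$. In practice, $h$ often depends on the sample size, as it does for the exceedance indicator of a high return level. One then needs a version that is uniform in $h$.

Geometric $\beta$-mixing is not enough for this. Consider the AR(2) process \eqref{eq:linear} with $\psi_j = (j+1) a^j$ for some $a \in (0,1)$, and let $r=2$. The vectors $v_j = (\psi_j, \psi_{j+1})$, $j \ge -1$, are pairwise non-proportional. For $J>n$, let $O$ be the open $\eps$-neighborhood of $\{ z v_j : 0 \le j < J, \ |z| \ge 1 \}$, and let $h$ be the indicator of $uO$. By Lemma~\ref{lem:series}, as $u \to \infty$ and then $\eps \downarrow 0$, the ratio $\Prob(H_1 = \dots = H_n = 1)/\Prob(H_0=1)$ has lower limit at least $(J-n+1)/J$. Thus
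\[
\sup_h \frac{\Var(\bar H_n)}{\Var(H_0)} = 1 \qquad \text{for every } n .
\]
In the worst case, averaging does not reduce the variance at all.

For GARCH processes, Theorem~\ref{theo:garch} rules this out. It also gives a central limit theorem under the Lindeberg condition alone. Once \eqref{eq:contraction} is available, both statements follow by the classical martingale arguments of \cite{Gor69} and \cite{Han73}.

\begin{theorem} \label{theo:blocks}
Suppose that the conditions of Theorem~\ref{theo:garch} are met.
\begin{itemize}
\item[\textup{(a)}] There is a constant $C$ such that, for all $n, r \in \N$ and all $h$ with $\E H_0^2 < \infty$,
\[
\frac nr \Var(\bar H_n) \le \Big( 1 + C \, \frac{1 + \log r}{r} \Big) \Var(H_0).
\]
\item[\textup{(b)}] Let $h_n(X_0)$ have mean zero and variance one, and let $\Sigma_n = \sum_{t=1}^n h_n(X_t)$. Suppose that $\Var(\Sigma_n)/n \to \sigma^2$ and that $\E[ h_n(X_0)^2 \mathbf 1\{ |h_n(X_0)| > \eps \sqrt n \} ] \to 0$ for every $\eps>0$. Then $\Sigma_n/\sqrt n$ converges in distribution to $\mathcal N(0, \sigma^2)$.
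\end{itemize}
\end{theorem}

For standardized indicators of $\{X_0 > u_n\}$ with $u_n \to \infty$, the Lindeberg condition in (b) holds as soon as $n \Prob(X_0 > u_n) \to \infty$, however slowly.

\begin{proof}
(a) We may assume $\E H_0 = 0$ and $\Var(H_0)=1$. Let $\mathcal P_j = \E[\, \cdot \mid \F_j] - \E[\, \cdot \mid \F_{j-1}]$. By \eqref{eq:contraction}, we have $\|\mathcal P_{-j} H_0\|_2 \le R_j$ for $j \ge 0$, and $H_t = \sum_{j \le r} \mathcal P_{t+j} H_t$ in $L^2$. For fixed $j$, the variables $\mathcal P_{t+j} H_t$, $t \in \Z$, are orthogonal. Since $\sum_j \|\mathcal P_j H_0\|_2^2 = 1$, we obtain for each $\ell \in \N$ that
\[
\sqrt n \, \|\bar H_n\|_2 \le \sum_{j \le r} \|\mathcal P_j H_0\|_2 \le \sqrt{r + \ell} + \sum_{j \ge \ell} R_j .
\]
As $R_j$ decays exponentially, the last sum is at most $r^{-1/2}$ for some $\ell \le C(1 + \log r)$. Squaring gives the claim.

(b) Define $g_n(\xi_t) = \sum_{j \ge 1} \E[ h_n(X_{t+j}) \mid \F_t ]$. By \eqref{eq:contraction}, the $j$th term has $L^2$-norm at most $R_{j-1}$, uniformly in $n$. The variables
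\[
D_{n,t} = h_n(X_t) + g_n(\xi_t) - g_n(\xi_{t-1})
\]
are stationary martingale differences, and $\| \Sigma_n - \sum_{t=1}^n D_{n,t} \|_2$ is bounded. In particular, $\E D_{n,0}^2 \to \sigma^2$.

The Lindeberg condition for a sequence $Y_n$ is equivalent to $\| (|Y_n| - \eps \sqrt n)_+ \|_2 \to 0$ for all $\eps>0$. This property is preserved under conditional expectations, finite sums and uniform $L^2$-approximation, so it holds for $D_{n,0}$. Since $D_{n,t}$ is a function of $(\xi_{t-1}, Z_t)$, another application of \eqref{eq:contraction} gives
\[
\Var \Big( \frac1n \sum_{t=1}^n D_{n,t}^2 \mathbf 1\{ |D_{n,t}| \le \eps \sqrt n \} \Big) \le \Big( 1 + 2 \sum_{j \ge 0} R_j \Big) \eps^2 \, \E D_{n,0}^2 .
\]
Together with the Lindeberg condition, this shows that $n^{-1} \sum_{t=1}^n D_{n,t}^2 \to \sigma^2$ in probability. The martingale central limit theorem \citep[Theorem 3.2]{HalHey80} completes the proof.
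\end{proof}

\end{document}
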